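# A Natural and Tight Separation of the Three Models of Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally private protocol may be noninteractive, sequentially interactive, or fully interactive. The last two models have been separated only on problems built for that purpose, where the length of one record is superpolynomial in the number of users. We separate all three models on a classical problem with records of logarithmic length. Each user holds one edge drawn from an unknown weighted graph, and the goal is to estimate the degeneracy of the graph, or all of its core numbers. For $n$ users, $n$ vertices and constant $\varepsilon$, the optimal errors in the three models are $n^{-1/3}$, $n^{-2/5}$ and $n^{-1/2}$, up to logarithmic factors.

More generally, we determine the sample complexity, up to logarithmic factors, for every number of rounds and every value of the compositionality parameter of Joseph, Mao, Neel and Roth. Our lower bound method also gives polynomial separations between sequential and full interaction for hypergraph degeneracy and for instant-runoff voting.

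## 1 Introduction

In the local model of differential privacy, users randomize their own data, and the analyst sees only the results. Anyone who builds such a system must decide how much interaction to support. A *noninteractive* protocol asks all of its questions at once. A *sequentially interactive* protocol [DJW13] adapts its questions to earlier answers, but contacts each user once. A *fully interactive* protocol may return to the same users many times. This last option is the most expensive, because devices must stay reachable throughout the computation.

Joseph, Mao, Neel and Roth [JMNR19] showed that returning to users can help. They measured a protocol by its *compositionality* $k$, the factor by which the privacy parameters of a user's separate messages add up to more than the overall guarantee. They proved that a sequential simulation needs only $O(k)$ times as many users. They also gave a pointer jumping problem that takes $n$ users with full interaction and $\tilde\Omega(n^{3/2})$ with sequential interaction. Joseph, Mao and Roth [JMR20] later obtained an exponential gap.

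Both problems were designed to exhibit a gap, and both have enormous records. A record in the first has $\exp(\tilde\Omega(\sqrt n))$ bits. The second lower bound comes from two-party communication complexity, so it needs records about as long as the bound itself. Meanwhile, for standard estimation problems, lower bounds for full interaction have matched protocols that never return to a user [DR19, LCH26]. This leaves open whether full interaction helps on any problem of independent interest, or on records short enough to store.

### 1.1 Our Results

We show that it does, and we determine by how much. Let $V$ be a set of vertices. Each user holds one edge $x=\{u,v\}$, drawn i.i.d. from an unknown distribution $D$. We view $D$ as a weighted graph of total weight one. For $v\in S\subseteq V$, define

$$\deg_S(v)=\Pr_{x\sim D}[v\in x\subseteq S],\qquad \mathrm{core}(v)=\max_{S\ni v}\ \min_{u\in S}\deg_S(u),\qquad \mathrm{dgn}(D)=\max_v \mathrm{core}(v).$$

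These are the usual *core numbers* and *degeneracy* [Sei83, MB83]. Throughout, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log|V|$, and

$$m=\min\{|V|,\lfloor 1/\alpha\rfloor\}.$$

**Theorem 1.1.** *Let $|V|\ge4$, $0<\alpha\le 1/12$ and $0<\varepsilon\le1$, and let $r,k$ be positive integers. Consider $\varepsilon$-locally private, $k$-compositional protocols with at most $r$ rounds. The number of users necessary and sufficient to estimate $\mathrm{dgn}(D)$ to within $\alpha$, with probability $2/3$ for every $D$, is*

$$\tilde\Theta\left(\frac1{\alpha^2\varepsilon^2}\left(1+\frac mr+\sqrt{\frac mk}\right)\right).$$

*The upper bound is achieved in time polynomial in $|V|$ and the number of users, and it estimates all core numbers at once. For $k=1$ the protocol is sequentially interactive.*

The three standard models are special cases.

| Model | Users for error $\alpha$ | Optimal error when $\lvert V\rvert\ge\sqrt{n\varepsilon^2}$ |
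|---|---|---|
| Noninteractive | $\tilde\Theta(m/\alpha^2\varepsilon^2)$ | $\tilde\Theta((n\varepsilon^2)^{-1/3})$ |
| Sequentially interactive | $\tilde\Theta(\sqrt m/\alpha^2\varepsilon^2)$ | $\tilde\Theta((n\varepsilon^2)^{-2/5})$ |
| Fully interactive | $\tilde\Theta(1/\alpha^2\varepsilon^2)$ | $\tilde\Theta((n\varepsilon^2)^{-1/2})$ |

The target is a single real number, it is 1-Lipschitz in total variation distance, and nothing is assumed about $D$. To our knowledge, this is the first natural problem with a polynomial gap between sequential and full interaction in local privacy.

**Upper Bounds.** Our protocol repeatedly removes a vertex of smallest estimated degree. It measures the degrees afresh from time to time, and between measurements it updates them from a noisy table of edge weights. Fresh measurements cost rounds and compositionality. Longer gaps between them require a more accurate table.

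**Lower Bounds.** The main work is to show that this tradeoff is optimal. We hide a chain of short secret keys in the graph, so that each key tells the analyst which question reveals the next. We prove that no protocol with few users can make progress on one link of the chain before it has made progress on the previous link. Bounds on rounds or compositionality then limit how fast a protocol can move along the chain.

**Other Problems.** Section 5 applies the method twice more. If records are sets of at most $w$ vertices, degeneracy still takes $\tilde O(1/\alpha^2\varepsilon^2)$ users with full interaction, but sequential protocols need $\tilde\Omega(m^{1-1/w})$ times as many. For large constant $w$, this approaches the gap of [JMNR19] on a domain of polynomial size. For instant-runoff voting with tolerance $\alpha$, we prove a gap of $\tilde\Omega(\alpha^{-1/3})$. We do not claim that these two sequential lower bounds are tight.

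### 1.2 Related Work

Kasiviswanathan et al. [KLNRS11] separated noninteractive from sequential protocols using masked parity, and each link of our chain is a relative of that problem. Natural separations between those two models are known for learning [DF19, DF20] and for the quadratic functional [BRS23]. They do not distinguish sequential from full interaction.

Core decomposition has been studied under local *edge* privacy, where each vertex is a user who knows its own neighbors [DLRSSY22, DLL23, HSZ24]. Henzinger, Sricharan and Zhu [HSZ24] combine peeling with the binary tree counter of [DNPR10, CSS11]. The fully interactive endpoint of our upper bound adapts that idea. Erlingsson et al. [EFMRTT19] use the same counter for local data that change rarely. Hillebrand et al. [HMSV26] study the margins needed for private voting, including in the local model.

Our embedding of circuits into graphs follows the proof by Anderson and Mayr [AM84] that finding cores is P-complete. The lower bound for chains is in the spirit of progress arguments in stochastic optimization [ACDFSW23] and of overlap gap arguments [Gam21]. It rests on the product form of transcript likelihoods, which also underlies the Bayesian resampling of [JMNR19].

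## 2 Preliminaries

There are $n$ users, with records drawn i.i.d. from a distribution $D$ on a finite set $\mathcal X$. For a function $f$ and a signed measure $\Delta$ on $\mathcal X$, write $\langle f,\Delta\rangle=\sum_x f(x)\Delta(x)$. We assume $0<\varepsilon\le1$ throughout.

**Definition 2.1.** An *$\varepsilon'$-randomizer* is a randomized map on $\mathcal X$ such that changing the input changes the probability of any event by a factor of at most $e^{\varepsilon'}$.

**Definition 2.2.** In each *round* of a protocol, the analyst selects some users and assigns one randomizer to each, based on earlier rounds and public coins. The selected users apply their randomizers with fresh randomness and publish the results. The *transcript* consists of all public coins, assignments and messages. The protocol is *$\varepsilon$-locally private* if changing one record changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$.

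**Definition 2.3.** An $\varepsilon$-locally private protocol is *noninteractive* if it has one round, and *sequentially interactive* if it selects each user at most once. It is *$k$-compositional* [JMNR19] if, with probability one, the minimal privacy parameters of the randomizers assigned to each user sum to at most $k\varepsilon$.

Every sequentially interactive protocol is 1-compositional.

Fix a reference record $x_0$, and let $P_0$ be the law of the transcript when every user holds $x_0$. Let $L_i(x)$ be the product, over the messages of user $i$, of the likelihood ratio of that message under inputs $x$ and $x_0$. On the dataset $(x_1,\dots,x_n)$, the transcript has density $\prod_i L_i(x_i)$ with respect to $P_0$. Hence its law $P_D$ on i.i.d. records has density

$$p_D=\prod_{i=1}^n\langle L_i,D\rangle. \tag{1}$$

Privacy implies that, almost surely,

$$e^{-\varepsilon}\le L_i(x)\le e^{\varepsilon},\qquad\text{and so}\qquad |L_i(x)-1|\le2\varepsilon. \tag{2}$$

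Both statements also hold for a transcript cut off at a stopping time, since truncation is post-processing.

We write $\mathrm{Lap}(\sigma)$ for the Laplace distribution of scale $\sigma$. Noise added to a vector or matrix is independent across entries.

**Fact 2.4** ([CSS11]). *If $N>\ln(2/\beta)$, a sum of $N$ independent $\mathrm{Lap}(\sigma)$ variables has absolute value at most $\sigma\sqrt{8N\ln(2/\beta)}$ with probability at least $1-\beta$.*

**Fact 2.5** (Hypercontractivity [OD14, Theorem 9.21]). *If $f$ is a polynomial of degree $d$ in independent uniform signs and $q\ge1$, then $(\mathbb E|f|^{2q})^{1/q}\le(2q-1)^d\,\mathbb E f^2$.*

## 3 Peeling with Limited Interaction

We first prove the upper bound in Theorem 1.1. The protocol has three ingredients.

1. **Approximate peeling.** It suffices to track degrees while $O(m)$ vertices are removed one at a time.
2. **Panels.** An edge disappears only once. One group of users can therefore report degrees many times for a small total privacy cost.
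3. **A table of edge weights.** Between these reports, the analyst updates the degrees without contacting anyone.

Set $\lambda=\lceil\log_2|V|\rceil+1$ and $n_0=\lceil C\lambda^4/(\alpha\varepsilon)^2\rceil$, where $C$ is a large absolute constant.

### 3.1 Step 1: Approximate Peeling

Start from a set $S=H\subseteq V$. While $S$ is nonempty, obtain estimates $\hat d(v)$ of $\deg_S(v)$ for $v\in S$, record the smallest one, and remove a vertex attaining it. For $v\in H$, let $\hat c(v)$ be the maximum of zero and all values recorded up to and including the removal of $v$. For $v\notin H$, let $\hat c(v)=0$.

**Lemma 3.1.** *Suppose $H$ contains every $v$ with $\deg_V(v)>\alpha$, and every estimate has error at most $\alpha$. Then $|\hat c(v)-\mathrm{core}(v)|\le\alpha$ for all $v$.*

*Proof.* A value recorded while $v\in S$ is at most $\min_{u\in S}\deg_S(u)+\alpha\le\mathrm{core}(v)+\alpha$. This gives one inequality.

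The other is trivial if $\mathrm{core}(v)\le\alpha$. Otherwise, let $S^*\ni v$ attain $\mathrm{core}(v)$. Then $S^*\subseteq H$. The first vertex of $S^*$ to be removed has degree at least $\mathrm{core}(v)$ at that moment, and it is removed no later than $v$. So $\hat c(v)\ge \mathrm{core}(v)-\alpha$. ∎

### 3.2 Step 2: Refreshing the Degrees with a Panel

A *panel* is a group of $n_0$ users. It receives at most $|V|$ nested sets $S_1\supseteq S_2\supseteq\cdots$, one per round. Define $z_t(x)\in\{0,1\}^V$ by $z_t(x)_v=\mathbf 1[v\in x\subseteq S_t]$, and put $z_0=0$. Let $t^-$ be $t$ with its lowest nonzero binary digit cleared. The $t$-th *refresh* works as follows.

1. Each user in the panel publishes $z_t(x)-z_{t^-}(x)+\mathrm{Lap}(8\lambda/\varepsilon)$.
2. The analyst averages these messages and adds $\mathrm{Lap}(128\lambda/(\alpha n_0))$, obtaining a vector $y_t$.
3. The estimate of $\deg_{S_t}$ is $y_t+y_{t^-}+y_{(t^-)^-}+\cdots$, a sum of at most $\lambda$ terms.

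The analyst's own noise keeps later sets from overfitting the panel's records.

**Lemma 3.2.** *Each message of a panel user comes from an $\varepsilon$-randomizer, and all of her messages together are $\varepsilon$-private. Suppose each $S_t$ is determined by $y_1,\dots,y_{t-1}$ and randomness independent of the panel. Then, with probability at least $1-1/(20|V|)$, all of the panel's estimates have error at most $\alpha/2$.*

*Proof.* Since the sets are nested, $\sum_t\|z_t(x)-z_{t-1}(x)\|_1\le4$. The intervals $(t^-,t]$ have at most $\lambda$ different lengths, and intervals of equal length are disjoint. Therefore

$$\sum_t\|z_t(x)-z_{t^-}(x)\|_1\le4\lambda. \tag{3}$$

Along any fixed transcript, changing $x$ moves the centers of the user's Laplace densities by at most $8\lambda$ in total. This proves both privacy claims.

For accuracy, we bound noise and sampling error separately. By Fact 2.4 and a union bound over $t$ and $v$, the users' noise contributes $O(\lambda^2/(\varepsilon\sqrt{n_0}))$ to each estimate. The analyst's noise contributes $O(\lambda^3/(\alpha n_0))$. For large $C$, their sum is at most $\alpha/4$, except with probability $1/(40|V|)$.

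For the sampling error we use the fact that privacy implies generalization [DFHPRR15, JLNRSS20]. Fix the users' noise and all randomness outside the panel. By (3), the analyst's noise makes $(y_1,y_2,\dots)$ an $(\alpha/16)$-differentially private function of the panel's records. The same is then true of each $S_t$, and it remains true after averaging over the fixed randomness.

By Bayes' rule, conditional on $S_t$ and $x_1,\dots,x_{i-1}$, the law of $x_i$ is within a factor $e^{\pm\alpha/16}$ of $D$. So the conditional mean of $z_t(x_i)_v$ is within $\alpha/8$ of $\deg_{S_t}(v)$. Apply Azuma's inequality conditional on $S_t$, and take a union bound over $t$ and $v$. Every sampling error is at most $\alpha/8+O(\sqrt{\lambda/n_0})\le\alpha/4$, except with probability $1/(40|V|)$. ∎

### 3.3 Step 3: Updating the Degrees from a Table

Fix a batch size $B\ge1$. A *table group* has $Bn_0$ users. Each publishes the $V\times V$ adjacency matrix of her edge plus $\mathrm{Lap}(4/\varepsilon)$ noise, which is an $\varepsilon$-randomizer. Let $\hat A$ be the average of these matrices, and let $A=\mathbb E\hat A$ be the weighted adjacency matrix of $D$.

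**Lemma 3.3.** *Let $u_1,u_2,\dots$ be distinct vertices. Suppose each $u_t$ is determined by columns $u_1,\dots,u_{t-1}$ of $\hat A$ and randomness independent of the table group. With probability at least $19/20$, for every $v$ and every set $U$ of at most $B$ consecutive terms of the sequence,*

$$\Big|\sum_{u\in U}\big(\hat A(v,u)-A(v,u)\big)\Big|\le\alpha/2.$$

*Proof.* Without noise, each user contributes $0$ or $1$ to the sum over $U$. There are at most $(|V|+1)^{B+1}$ pairs $(v,U)$ with $|U|\le B$. By Hoeffding's inequality, the sampling error is $O(\sqrt{B\lambda/(Bn_0)})\le\alpha/4$ for all of them, except with probability $1/40$.

Now condition on the records and the outside randomness. The columns of noise are i.i.d., and $u_t$ is chosen before its column is read. So the noise columns remain i.i.d. when listed in the order $u_1,u_2,\dots$. For a fixed $v$ and a fixed window of positions, the noise is a sum of $|U|Bn_0$ independent $\mathrm{Lap}(4/\varepsilon)$ variables, divided by $Bn_0$. By Fact 2.4 and a union bound over at most $|V|^3$ choices, it is always $O(\sqrt{\lambda/n_0}/\varepsilon)\le\alpha/4$, except with probability $1/40$. ∎

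### 3.4 The Complete Protocol

Let $h=\min\{|V|,\lceil4/\alpha\rceil\}$, so that $h=\Theta(m)$. First suppose $r\ge2$, and set

$$R=\min\{r-1,\ h,\ \lceil\sqrt{hk}\rceil\},\qquad B=\lceil h/R\rceil.$$

All groups of users below are disjoint.

1. In round one, $n_0$ users each publish the indicator vector of their two endpoints plus $\mathrm{Lap}(4/\varepsilon)$. Let $H$ be the set of vertices whose average is at least $3\alpha/4$. Abort if $|H|>h$.
2. Also in round one, a table group produces $\hat A$.
3. Peel $H$ in at most $R$ batches of at most $B$ removals. Begin each batch with a refresh on the current set, giving estimates $\tilde d$. Switch to a new panel after every $k$ refreshes.
4. When $U$ is the set removed so far in the current batch, use the estimates $\hat d(v)=\tilde d(v)-\sum_{u\in U}\hat A(v,u)$.
5. Output all $\hat c(v)$ and their maximum.

If $r=1$, take $B=h$ and use no panels. Obtain the single refresh as $\tilde d(v)=\sum_{u\in H}\hat A'(v,u)$, where $\hat A'$ comes from a second table group.

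*Proof of the upper bound in Theorem 1.1.* **Privacy and interaction.** The protocol has at most $r$ rounds. Each user applies at most $k$ randomizers, each of parameter at most $\varepsilon$. By Lemma 3.2, the protocol is $\varepsilon$-locally private.

**Accuracy.** With probability at least $19/20$, all averages in step 1 are within $\alpha/4$ of the true degrees. Then $H$ contains every vertex of degree above $\alpha$, and only vertices of degree at least $\alpha/2$. Degrees sum to $2$, so $|H|\le h$.

There are at most $|V|$ panels. Lemmas 3.2 and 3.3 therefore show that all $\hat d(v)$ have error at most $\alpha$, except with probability $1/10$. When $r=1$, we apply Lemma 3.3 to $\hat A'$ in place of Lemma 3.2, which is valid because $H$ is independent of $\hat A'$. Lemma 3.1 now gives the required accuracy.

**Sample complexity.** The number of users is $O(n_0(B+\lceil R/k\rceil))$ for $r\ge2$, and $O(n_0h)$ for $r=1$. In both cases it is $O(n_0(1+m/r+\sqrt{m/k}))$. ∎

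## 4 A Matching Lower Bound

Informally, our hard instances contain secret keys $a_1,\dots,a_s$, and the degeneracy reveals one bit of $a_s$. Consecutive keys are joined by a *link* that occupies about $b$ vertices, so $sb\approx m$. Reading $a_j$ takes about $1/(\alpha\varepsilon)^2$ users if $a_{j-1}$ is known, and about $b$ times as many otherwise.

A fully interactive protocol can read all the links in order using the same users. A sequential protocol must either spend new users on each link, or read some link without its key. It thus pays a factor of $\min\{s,b\}$, which can be as large as $\sqrt m$.

One difficulty is that a protocol can learn a little about every link at once, and the total information it gains can be large. We therefore never compare the true distribution with one in which all distant links are erased. Each comparison erases at most two links.

### 4.1 A Change of Measure

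**Lemma 4.1.** *Let $D'$, $D=D'+\Delta$ and $D''=D'+2\Delta$ be probability distributions. For any $\varepsilon$-locally private protocol, let $Q=\sum_i\langle L_i,\Delta\rangle^2$. For every event $E$ and every $y\ge0$:*

*(a)* $\ P_D[E\text{ and }Q\le y]\le e^{4y}\sqrt{P_{D'}[E]}$.

*(b)* $\ P_D[E]\le P_{D'}[E]+\eta+\sqrt{e^{8y}-1+2\eta}$, *where* $\eta=P_D[Q>y]$.

*Proof.* By (2) and $e^{2\varepsilon}<8$,

$$\langle L_i,D\rangle^2=\langle L_i,D'\rangle\langle L_i,D''\rangle+\langle L_i,\Delta\rangle^2\le\langle L_i,D'\rangle\langle L_i,D''\rangle\big(1+8\langle L_i,\Delta\rangle^2\big).$$

Multiplying over $i$ and using (1) gives $p_D^2\le p_{D'}\,p_{D''}\,e^{8Q}$. Let $Z=\mathbf 1[Q\le y]\,p_D/p_{D'}$. Since $p_{D''}$ integrates to one, $\mathbb E_{D'}Z^2\le e^{8y}$.

The left side of (a) equals $\mathbb E_{D'}[Z\mathbf 1_E]$, so (a) follows from Cauchy–Schwarz. For (b), we have $\mathbb E_{D'}Z=1-\eta$, and hence $\mathbb E_{D'}(Z-1)^2\le e^{8y}-1+2\eta$. Finally,

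$$P_D[E]\le\eta+\mathbb E_{D'}[Z\mathbf 1_E]\le\eta+P_{D'}[E]+\mathbb E_{D'}|Z-1|. \qquad ∎$$

### 4.2 A Lower Bound for Chains

Assume that $m$ exceeds a large absolute constant, and set

$$q=\lceil6\ln m\rceil,\qquad \kappa=1/2000.$$

Let $a=(a_1,\dots,a_s)$ consist of independent uniform keys in $\{\pm1\}^\ell$, and let $a_0$ be the all-ones key. We write $a_{j,p}$ for bit $p$ of key $j$.

**Definition 4.2.** Let $2\le s\le m$ and $\tau\le m^{-1/2}$. An *$(s,\tau,M)$-chain* is a family of distributions $D_a=D^\circ+\sum_{j=1}^s\Delta_j$, where $D^\circ$ is a distribution that does not depend on $a$, and the following hold.

1. Each $\Delta_j$ has total mass zero and depends only on $(a_{j-1},a_j)$. The $\Delta_j$ have disjoint supports, and $|\Delta_j|\le D^\circ/2$ pointwise.
2. $\|\Delta_j\|_1\le\tau$.
3. For every $j\ge2$, every value of $a_j$, and every $f:\mathcal X\to[-1,1]$,
$$\big(\mathbb E_{a_{j-1}}\langle f,\Delta_j\rangle^{2q}\big)^{1/q}\le\tau^2/M.$$

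**Theorem 4.3.** *Suppose an $\varepsilon$-locally private protocol outputs $a_{s,1}$ with probability at least $2/3$ on every member of an $(s,\tau,M)$-chain. Suppose also that it has fewer than $s$ rounds, or that it is $k$-compositional with $kM\le s$. Then it has $n=\Omega(M/(\varepsilon\tau)^2)$ users.*

*Proof.* Put $\gamma=2\varepsilon\tau$, so that $\gamma^2\le4/m$. Suppose for contradiction that

$$n\gamma^2/M\le\kappa/150. \tag{4}$$

Let $\mathbb P$ be the joint law of the keys and the transcript. At any point in the protocol, define the *progress on link $j$* as

$$Q_j=\sum_{i=1}^n\langle L_i,\Delta_j\rangle^2.$$

Since $\langle L_i,\Delta_j\rangle=\langle L_i-1,\Delta_j\rangle$, each summand is at most $\gamma^2$. Initially every $Q_j$ is zero.

For $j\ge2$, let $\mathbb P_j$ be the joint law of the keys and the transcript when records are drawn from $D_a-\Delta_{j-1}-\Delta_j$ instead. This distribution does not involve $a_{j-1}$. So under $\mathbb P_j$, the key $a_{j-1}$ is uniform and independent of the transcript and of $a_j$.

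Condition on the transcript and $a_j$, and apply property 3 to $f=(L_i-1)/2\varepsilon$. Minkowski's inequality and (4) show that $Q_j$ has $L^q(\mathbb P_j)$ norm at most $n\gamma^2/M\le\kappa/150$. By Markov's inequality, at any stopping time of the transcript,

$$\mathbb P_j[Q_j>\kappa/50]\le e^{-q}. \tag{5}$$

**Claim 4.4.** *At any stopping time of the transcript, for every $j\ge2$ and every event $E$ determined by the keys and the transcript so far,*

$$\mathbb P[E,\ Q_{j-1}\le2,\ Q_j\le2]\le e^{32}\sqrt{\mathbb P_j[E]}.$$

*Proof.* Fix $a$ and take $\Delta=\Delta_{j-1}+\Delta_j$ in Lemma 4.1(a). Property 1 ensures that $D_a\pm\Delta$ are distributions. On the event in question, $Q\le2Q_{j-1}+2Q_j\le8$. Take $y=8$, and average over $a$ using concavity of the square root. ∎

The next claim says that progress advances by at most one link at a time.

**Claim 4.5.** *The protocol can be divided into $s-1$ consecutive stages, some possibly empty, with the following property. Let $Q_j^t$ be the progress after stage $t$. For all $j\ge2$ and $0\le t\le s-2$,*

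$$\mathbb P\big[Q_{j-1}^t\le\kappa,\ Q_j^t\le\kappa,\ Q_j^{t+1}>\kappa\big]\le e^{32-q/2}+2^{-\kappa/\gamma^2}.$$

*Proof.* **Case 1: the protocol is $k$-compositional and $kM\le s$.** List the messages one at a time. Consider a message of user $i$ whose randomizer has minimal parameter $\varepsilon'$. It changes each $\ln L_i(x)$ by at most $\varepsilon'$, so by (2) it changes each $L_i(x)$ by at most $3\varepsilon'$. It therefore changes each $Q_j$ by at most

$$\min\{\gamma^2,\ 2\gamma\cdot3\varepsilon'\tau\}=\gamma^2\min\{1,\ 3\varepsilon'/\varepsilon\}.$$

Call this the cost of the message, and end a stage as soon as its total cost reaches $1/2$. Stage boundaries depend only on the transcript. Each stage costs at most $1/2+\gamma^2\le1$.

The whole protocol costs at most $3kn\gamma^2$. By (4), the number of stages that reach cost $1/2$ is at most $6kn\gamma^2\le\kappa s/25$. This number is an integer, so it is at most $s-2$. Thus $s-1$ stages suffice.

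On the event in the claim, $Q_{j-1}^{t+1}$ and $Q_j^{t+1}$ are at most $\kappa+1\le2$. Apply Claim 4.4 at the end of stage $t+1$ with $E=\{Q_j>\kappa\}$, and then use (5).

**Case 2: the protocol has fewer than $s$ rounds.** Let the stages be the rounds. Let $\pi$ be the transcript through round $t$, together with the public coins and assignments of round $t+1$. Write $L_i$ and $L_i'$ for the likelihood functions before and after round $t+1$. Define

$$\bar Q_j=\sum_i\mathbb E_{P_0}\big[\langle L_i',\Delta_j\rangle^2\ \big|\ \pi\big],$$

where the keys are held fixed in the expectation. This is a function of $\pi$, $a_{j-1}$ and $a_j$.

Each summand is an average over a law of $L_i'$ that depends only on $\pi$. So the Minkowski argument for (5) also gives $\mathbb P_j[\bar Q_j>\kappa/50]\le e^{-q}$. By Claim 4.4,

$$\mathbb P\big[Q_{j-1}^t\le\kappa,\ Q_j^t\le\kappa,\ \bar Q_j>\kappa/50\big]\le e^{32-q/2}.$$

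Now fix $a$ and $\pi$ with $\bar Q_j\le\kappa/50$. Because likelihoods factor over users, the records are conditionally independent, and $x_i$ has law proportional to $L_i(x)D_a(x)$. The messages of round $t+1$ are therefore independent. The message of user $i$ has density

$$\langle L_i',D_a\rangle/\langle L_i,D_a\rangle\le e^{2\varepsilon}<8$$

with respect to its law under $P_0$.

Hence $Q_j^{t+1}$ is a sum of independent variables in $[0,\gamma^2]$, with mean at most $8\bar Q_j\le\kappa/6$. By the Chernoff bound, it exceeds $\kappa$ with probability at most $2^{-\kappa/\gamma^2}$. ∎

Call stage $t$ *good* if $Q_j^t\le\kappa$ for all $j>t$. Stage $0$ is good. If stage $t$ is good and stage $t+1$ is not, the event in Claim 4.5 occurs for some $j\ge t+2$. So at the end of the protocol, for large $m$,

$$\mathbb P[Q_s>\kappa]\le m^2\big(e^{32}m^{-3}+2^{-\kappa m/4}\big)\le1/400.$$

Finally, $D_a-\Delta_s$ does not depend on $a_s$. On records from that distribution, the protocol outputs $a_{s,1}$ with probability at most $1/2$, on average over $a$. Apply Lemma 4.1(b) with $\Delta=\Delta_s$ and $y=\kappa$, and average over $a$. The true success probability is at most

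$$\frac12+\frac1{400}+\sqrt{e^{8\kappa}-1+\frac1{200}}<\frac23,$$

a contradiction. ∎

### 4.3 Hiding a Chain in a Graph

Set $\ell=2q\lceil\log_2m\rceil$ and $m'=c\,m/\ell$, where $c$ is a small absolute constant. Let $s\ge2$ and $b\ge4\ell$ be integers with $sb\le m'$.

**Expanding a key.** Choose $b$ vectors in $\mathbb F_2^\ell$, any $2q$ of which are linearly independent. A greedy choice works, since each step excludes at most $b^{2q-1}<2^\ell$ vectors. Let $\chi_1,\dots,\chi_b:\{\pm1\}^\ell\to\{\pm1\}$ be the corresponding parities. On a uniform key, their values are $2q$-wise independent uniform signs [ABI86].

**Circuits.** Create a *key vertex* $K(j,p,\rho)$ for each $0\le j\le s$, $p\in[\ell]$ and $\rho\in\{\pm1\}$. It stands for the statement $a_{j,p}=\rho$.

For each $j\in[s]$, build a circuit $C_j$ of AND and OR gates whose inputs are the vertices $K(j-1,\cdot,\cdot)$. For each $u\in[b]$ and $\sigma\in\{\pm1\}$, it has a separate output gate, with no outgoing wire, for the statement $\chi_u(a_{j-1})=\sigma$.

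No negations or constants are needed. If two signs are represented by pairs $(x^+,x^-)$ and $(y^+,y^-)$, their product is represented by

$$\big((x^+\wedge y^+)\vee(x^-\wedge y^-),\ \ (x^+\wedge y^-)\vee(x^-\wedge y^+)\big).$$

Using trees of one-input OR gates to copy values, we obtain fan-in and fan-out at most two, size $O(b\ell)$, and depth $O(\ell)$.

Add also a binary *feedback tree* of one-input OR gates. It is fed by $K(s,1,+1)$, and its leaves are the vertices $K(0,p,-1)$.

**The weighted graph.** Every gate becomes a vertex. We give each vertex $v$ a threshold $\mathrm{th}(v)$ and add edges as follows.

1. AND gates have threshold 2. OR gates, including the vertices $K(0,p,-1)$, have threshold 1. The vertices $K(0,p,+1)$ have threshold 0. All other key vertices have threshold 2.
2. Each wire becomes a vertex of threshold 2. It is joined to its source by an edge of weight 2, and to its target by an edge of weight 1.
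3. The output gate $(u,\sigma)$ of $C_j$ is joined by an edge of weight 2 to a new vertex $P(j,u,\sigma)$, called a *port*, of threshold 2.
4. Each port $P(j,u,\sigma)$ is joined to each key vertex $K(j,p,\rho)$ by a *link edge* of weight
$$\frac{2+\sigma\rho\,\chi_u(a_{j-1})\,a_{j,p}}{b}. \tag{6}$$

The link edges at a key vertex with $j\ge1$ have total weight $4$. Those at a port have total weight $4\ell/b\le1$. So every degree is at most $8$ and does not depend on $a$. There are $N=O(sb\ell)$ vertices so far, and we choose $c$ so that $N\le m/54$.

Now add a *hub*. Join it to every other vertex $v$ of the construction, with the weight that brings the degree of $v$ to exactly $\theta+\mathrm{th}(v)$. At $\theta=16$, the total weight is at most $18N\le1/(3\alpha)$. We may therefore choose a real $\theta\ge16$, independent of $a$, that makes the total weight exactly

$$W=1/(3\alpha).$$

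Divide all weights by $W$ to obtain $D_a$. Unused vertices of $V$ are isolated.

**Lemma 4.6.** *The family $(D_a)$ is an $(s,\tau,M)$-chain with $\tau=12\ell\alpha$ and $M=b/(2q)$.*

*Proof.* Only the link edges depend on $a$. On the link edges with index $j$, set $\Delta_j=\sigma\rho\,\chi_u(a_{j-1})a_{j,p}/(bW)$. Property 1 follows from (6). There are $4b\ell$ such edges, so $\|\Delta_j\|_1=4\ell/W=\tau$. For large $m$, $\tau\le12\ell/m\le m^{-1/2}$.

For fixed $f$ and $a_j$, we can write $\langle f,\Delta_j\rangle=b^{-1}\sum_u c_u\chi_u(a_{j-1})$ with $|c_u|\le\tau$. Its $2q$-th moment is the same as for fully independent signs. Fact 2.5 with $d=1$ gives the bound $2q\tau^2/b$, which is property 3. ∎

**Lemma 4.7.** *If $a_{s,1}=+1$, then $\mathrm{dgn}(D_a)\le\theta/W$. If $a_{s,1}=-1$, then $\mathrm{dgn}(D_a)\ge(\theta+1)/W$.*

*Proof.* We use the weights before normalization. Call the following vertices *true*:

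- the key vertices $K(j,p,a_{j,p})$;
- the gates of each $C_j$ that evaluate to true on these inputs;
- the wires with a true source;
- the ports $P(j,u,\chi_u(a_{j-1}))$.

Call the rest of the $N$ vertices *false*. By (6), for $j\ge1$ the weight from $K(j,p,\rho)$ to true ports is $2+\rho a_{j,p}$. This equals 3 if the key vertex is true and 1 if it is false.

Suppose $a_{s,1}=+1$. A vertex $v$ that has lost weight at least $\mathrm{th}(v)$ has degree at most $\theta$. We remove vertices under this rule. Start with the vertices $K(0,p,+1)$. Then, for $j=1,\dots,s$, remove the true wires and gates of $C_j$ in topological order, followed by the true ports and true key vertices with index $j$. This removes $K(s,1,+1)$, so we can next remove the whole feedback tree.

Now all inputs of $C_1$ are gone. We can therefore remove all of $C_1$, all its ports, and all key vertices with index 1, and continue likewise through $C_s$. At the end, the hub is isolated. Every vertex has degree at most $\theta$ when it is removed. In any set $S$, the first vertex to be removed thus has $\deg_S\le\theta$.

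Suppose instead that $a_{s,1}=-1$. Then the whole feedback tree is false. We check that each false vertex $v$ has weight at most $\mathrm{th}(v)-1$ to true vertices.

- A false gate has fewer true incoming wires than its threshold. Its outgoing wires, or its port, are false.
- A false wire has a false source, and weight 1 to its target.
- A false port has a false output gate, and link edges of total weight at most 1.
- A false key vertex with $j\ge1$ has weight 1 to true ports. Its outgoing wires are false.

Let $S$ consist of the hub and the false vertices. Every false vertex has degree at least $\theta+1$ in $S$. There are at least two false vertices, and each has a hub edge of weight at least $\theta-7$. So the hub has degree at least $2\theta-14\ge\theta+1$ in $S$. ∎

### 4.4 Completing the Proof

*Proof of the lower bound in Theorem 1.1.* It suffices to prove a bound for each of the three terms.

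**The first term.** This is a two-point bound, as in [JMNR19]. Give two disjoint edges the weights $(\frac12,\frac12)$ or $(\frac12+3\alpha,\frac12-3\alpha)$. The degeneracies differ by $3\alpha$, so the transcript laws must be at total variation distance at least $1/3$. In Lemma 4.1 we always have $Q\le144n\varepsilon^2\alpha^2$. Part (b) with $\eta=0$ then forces $n=\Omega(1/\alpha^2\varepsilon^2)$. This also settles the theorem when $m$ is bounded.

**The other two terms.** Choose

$$s=r+1,\ \ b=\lfloor m'/s\rfloor\qquad\text{or}\qquad b=\lfloor\sqrt{m'/k}\rfloor,\ \ s=kb.$$

If $b<4\ell$, the corresponding term $m/r$ or $\sqrt{m/k}$ is $O(\ell^2)$, and the first bound suffices.

Otherwise, the construction of Section 4.3 applies. By Lemma 4.7, the two cases differ in degeneracy by at least $1/W=3\alpha$. An estimate with error at most $\alpha$ therefore determines $a_{s,1}$. The first choice has $r<s$, and the second has $kM\le s$. Theorem 4.3 and Lemma 4.6 give

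$$n=\Omega\left(\frac{b}{q\,\ell^2\,\alpha^2\varepsilon^2}\right).$$

Since $b$ is $\tilde\Omega(m/r)$ or $\tilde\Omega(\sqrt{m/k})$ respectively, the theorem follows. ∎

## 5 Two Further Separations

### 5.1 Hypergraph Degeneracy

Now let each record be a nonempty set of at most $w$ vertices. The definitions of $\deg_S$ and $\mathrm{dgn}$ are unchanged. Constants in this subsection may depend on $w$.

**Theorem 5.1.** *Fix $w\ge2$, and let $V,\alpha,\varepsilon$ be as in Theorem 1.1. A fully interactive protocol can estimate $\mathrm{dgn}(D)$ to within $\alpha$ using $\tilde O(1/\alpha^2\varepsilon^2)$ users. Sequentially interactive protocols need $\tilde\Omega(m^{1-1/w}/\alpha^2\varepsilon^2)$ users, and noninteractive protocols need $\tilde\Omega(m^{w-1}/\alpha^2\varepsilon^2)$.*

*Proof.* For the upper bound, run Section 3 with $B=1$, one panel, and no table. Degrees now sum to at most $w$, and $\sum_t\|z_t-z_{t-1}\|_1\le2w$. So it suffices to multiply the bound on $|H|$ and the noise scales by $w$, and to enlarge $C$.

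For the lower bounds, the two-point bound handles bounded $m$. For large $m$, modify Section 4.3 as follows. Multiply $\ell$ by $w-1$ and require $b\ge2^w\ell$. Use parities $\chi_{g,u}$, for $g\in[w-1]$ and $u\in[b]$, that are $2q(w-1)$-wise independent. Give each parity its two ports $P(j,g,u,\pm1)$. Replace the link edges by the sets

$$\{P(j,1,u_1,\sigma_1),\dots,P(j,w-1,u_{w-1},\sigma_{w-1}),\ K(j,p,\rho)\},$$

with weights

$$b^{-(w-1)}\Big(2-\rho\,a_{j,p}\prod_{g=1}^{w-1}\big(-\sigma_g\chi_{g,u_g}(a_{j-1})\big)\Big).$$

For every $a$, the link weight is $2^w$ at a key vertex with $j\ge1$, and $2^w\ell/b\le1$ at a port. Once the true ports are removed, $K(j,p,\rho)$ retains link weight $2-\rho a_{j,p}$. Give it threshold $2^w-2$. It then loses one more than its threshold if it is true, and one less if it is false. Taking $\theta\ge2(2^w+4)$ and a smaller $c$, the proof of Lemma 4.7 applies as before.

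Now $\tau=2^w\ell/W$. Moreover, $\langle f,\Delta_j\rangle$ is a multilinear polynomial of degree $w-1$ in the parities. It has $b^{w-1}$ coefficients, each of magnitude at most $\tau/b^{w-1}$. By Fact 2.5, the family is a chain with $M=(b/2q)^{w-1}$.

Apply Theorem 4.3. For sequential protocols, take $b=\lfloor(m')^{1/w}\rfloor$ and $s=b^{w-1}$. For noninteractive protocols, take $s=2$ and $b=\lfloor m'/2\rfloor$. ∎

### 5.2 Instant-Runoff Voting

Let $V$ be a set of candidates. Each record is a ballot that names a first choice and, optionally, a second. The *tally* of a remaining candidate is the probability that it is the highest remaining name on a random ballot.

An *$\alpha$-count* eliminates candidates one at a time, always choosing one whose tally is within $\alpha$ of the smallest. The last candidate left in some $\alpha$-count is an *$\alpha$-winner*.

**Theorem 5.2.** *Let $\alpha$ be sufficiently small and $|V|\ge1/\alpha$. A fully interactive protocol can find an $\alpha$-winner with probability $2/3$ using $\tilde O(\alpha^{-2}\varepsilon^{-2})$ users. Sequentially interactive protocols need $\tilde\Omega(\alpha^{-7/3}\varepsilon^{-2})$ users, and noninteractive protocols need $\tilde\Omega(\alpha^{-3}\varepsilon^{-2})$.*

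*Proof.* For the upper bound, use one panel, with $z_t(x)$ the indicator vector of the highest remaining name on ballot $x$. Again $\sum_t\|z_t-z_{t-1}\|_1\le4$, so the proof of Lemma 3.2 gives all tallies to within $\alpha/2$. Always eliminate the candidate with the smallest estimate.

For the lower bounds, begin with the key vertices and circuits $C_j$ of Section 4.3, without the feedback tree. Insert copying gates so that all wires join consecutive depths and all outputs of $C_j$ have equal depth. Then replace each gate by two levels of NOR gates, counting NOT as a one-input NOR. Each circuit now has size $O(b\ell^2)$, depth $O(\ell)$, and fan-in and fan-out at most two. Its outputs serve as the ports. Place the key vertices with index $j$ one level after the ports with index $j$.

The candidates are the gates and key vertices. They are true or false according to their values on the keys $a$. Any other candidates appear on no ballot. Put $v^*=K(s,1,+1)$, and include the following two-name ballots:

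- weight $4$ on $(u,v)$ for each wire from $u$ to $v$;
- weight $2\big(2-\sigma\rho\,\chi_u(a_{j-1})a_{j,p}\big)/b$ on $\big(P(j,u,\sigma),K(j,p,\rho)\big)$;
- weight $20$ on $\big(K(s,1,-1),v^*\big)$.

Let $T_d=T+3d$, where $T\ge30$. Add one-name ballots so that the first-choice weight is $T_d$ for a gate at depth $d$, and $T_d-2$ for a key vertex at depth $d>0$. At depth zero, make it $T_0$ for true vertices and $T_0+4$ for false ones. These added weights do not depend on $a$.

At $T=30$ the total weight is $O(s^2b\ell^3)$. So if $s^2b\le c/(\alpha\ell^3)$, we can choose $T$ to make the total $W=1/(3\alpha)$. After normalization, the proof of Lemma 4.6 shows that we have a chain with $\tau=8\ell/W$ and $M=b/2q$. One unit of weight becomes $3\alpha$. Hence an $\alpha$-count never eliminates a candidate whose tally is a full unit above the minimum.

We claim that every $\alpha$-count passes through phases $d=0,1,\dots$ in order. Phase $d$ eliminates all true candidates of depth $d$. During it, no false candidate of depth $d-1$ or $d$, and no deeper candidate, is eliminated. Indeed, if the earlier phases had this form, then throughout phase $d$:

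- each remaining true candidate of depth $d$ has tally exactly $T_d$, since a true gate has received nothing and a true key vertex with $d>0$ has received $2$;
- each false candidate of depth $d'\in\{d-1,d\}$ has tally at least $T_{d'}+4\ge T_d+1$, since a false gate has received at least $4$ and a false key vertex with $d'>0$ has received at least $6$;
- each deeper candidate has tally at least $T_{d+1}-2=T_d+1$.

This proves the claim by induction.

Let $d^*$ be the depth of $v^*$, which is the largest depth. If $a_{s,1}=+1$, then $v^*$ is true and is eliminated in phase $d^*$. Otherwise $v^*$ survives that phase and ends it with tally at least $T_{d^*}+24$. No other tally ever exceeds $T_{d^*}+8$, so $v^*$ wins. Any $\alpha$-winner therefore determines $a_{s,1}$.

Apply Theorem 4.3. For sequential protocols, take $s=b=\tilde\Theta(\alpha^{-1/3})$. For noninteractive protocols, take $s=2$ and $b=\tilde\Theta(1/\alpha)$. ∎

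## References

[ABI86] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

[ACDFSW23] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[AM84] R. Anderson, E. Mayr. A P-complete problem and approximations to it. Technical report, Stanford University, 1984.

[BRS23] C. Butucea, A. Rohde, L. Steinberger. Interactive versus noninteractive locally differentially private estimation: Two elbows for the quadratic functional. *Annals of Statistics*, 2023.

[CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

[DF19] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.

[DF20] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

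[DFHPRR15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

[DJW13] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.

[DLL23] L. Dhulipala, G. Li, Q. Liu. Near-optimal differentially private k-core decomposition. arXiv preprint, 2023.

[DLRSSY22] L. Dhulipala, Q. Liu, S. Raskhodnikova, J. Shi, J. Shun, S. Yu. Differential privacy from locally adjustable graph algorithms: k-core decomposition, low out-degree ordering, and densest subgraphs. *FOCS*, 2022.

[DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[DR19] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

[EFMRTT19] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. *SODA*, 2019.

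[Gam21] D. Gamarnik. The overlap gap property: A topological barrier to optimizing over random structures. *PNAS*, 2021.

[HMSV26] Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn, P. Vajanopath. Decisive margins in differentially private voting. arXiv:2608.18772, 2026.

[HSZ24] M. Henzinger, A. R. Sricharan, L. Zhu. Tighter bounds for local differentially private core decomposition and densest subgraph. arXiv preprint, 2024.

[JLNRSS20] C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, M. Shenfeld. A new analysis of differential privacy's generalization guarantees. *ITCS*, 2020.

[JMNR19] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019. arXiv:1904.03564.

[JMR20] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. *SODA*, 2020. arXiv:1907.00813.

[KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Computing*, 2011.

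[LCH26] Y. Liu, X. Chang, Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

[MB83] D. Matula, L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *J. ACM*, 1983.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Sei83] S. Seidman. Network structure and minimum degree. *Social Networks*, 1983.
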